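# A One-Inequality Proof of Subgaussian Concentration for Harmonic Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The harmonic correction of Importance Sampling (IS), due to Metelli, Russo, and Restelli, gives a differentiable estimator that concentrates exponentially when the importance weight has a finite moment of order $\alpha\in(1,2]$. The original proof bounds the bias and the variance separately and then invokes Bernstein's inequality. In this paper, we replace these three steps with one scalar inequality, which does not involve $\alpha$ and is proved by completing two squares. Markov's inequality then yields the theorem for the same estimator, the same correction parameter, and every $\alpha\in(1,2]$, with the constant $2+\sqrt3$ lowered to $7/2$. The new argument also avoids a step of the original one that fails for $\alpha<2$.

## 1 Introduction

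Data logged under a *behavioral* policy are often the only evidence about the performance of a different *target* policy. Importance sampling compensates for the mismatch by reweighting the samples, but the weights can be heavy-tailed, and so can the resulting estimate. Metelli, Russo, and Restelli [1] proposed replacing each weight with a weighted *harmonic mean* of that weight and $1$. Their main result [1, Theorem 5.1] is an exponential concentration inequality for the corrected estimator, which is *subgaussian* when the weight has a finite second moment.

Some other smoothed estimators admit a very short analysis: one bounds the exponential of a single summand pointwise and takes expectations [3, 5, 7]. The harmonic correction presents an obstacle to this approach, because it *increases* the weights that are smaller than $1$. Near zero, the resulting error is linear in the weight, so no higher power of the weight dominates it.

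In this paper, we remove the obstacle by adding to the pointwise bound a multiple of one minus the weight. This term pays for the small weights and has expectation zero. After fixing the notation (Section 2), we state the pointwise inequality (Section 3) and deduce the concentration theorem (Section 4). We then compare the argument with earlier ones (Section 5). The complete proofs are in Appendix A and use no result of [1].

## 2 Preliminaries

We keep the notation of [1].

**Importance Sampling** Let $P\ll Q$ be probability distributions on $\mathcal Y$, and let $\omega=\mathrm dP/\mathrm dQ$ be the importance weight. Given a bounded measurable $f:\mathcal Y\to\mathbb R$, the goal is to estimate $\mu=\mathbb E_{y\sim P}[f(y)]$ from i.i.d. samples $y_1,\dots,y_n\sim Q$. From now on, all expectations are under $Q$, so that:

$$\mathbb E[\omega]=1,\qquad \mathbb E[\omega f]=\mu. \tag{1}$$

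For $\alpha\in(1,2]$, we write $I_\alpha=I_\alpha(P\|Q)=\mathbb E[\omega^\alpha]\geqslant1$.

**Harmonic Correction** For $\lambda\in(0,1)$, the corrected weight and estimator are:

$$\omega_\lambda(y)=\frac{\omega(y)}{1-\lambda+\lambda\omega(y)},\qquad \widehat\mu_{n,\lambda}=\frac1n\sum_{i=1}^n\omega_\lambda(y_i)f(y_i).$$

As in [1, Remark A.1], a parameter $\lambda\geqslant1$ is clipped to $1$, which means $\omega_\lambda\equiv1$.

## 3 A Pointwise Inequality for the Harmonic Correction

In this section, we state the only lemma we need. It concerns real numbers: $w$, $v$, and $t$ stand for the values of $\omega$, $\omega_\lambda$, and $f/\|f\|_\infty$ at one sample.

**Lemma 3.1.** *Let $\lambda\in(0,1)$, $w\geqslant0$, and $v=w/(1-\lambda+\lambda w)$. For every $t\in[-1,1]$:*

$$e^{\lambda vt}\leqslant 1+\lambda wt+2\lambda^2(1-w)+\min\left\{2(\lambda w)^2,\;3\lambda w\right\}.$$

The corrected weight appears only on the left. On the right, by Equation (1), the term $\lambda wt$ averages to a multiple of the *true* mean, so no bias remains to be estimated. The term $2\lambda^2(1-w)$ averages to zero. The minimum is at most quadratic and at most linear in $w$, so any moment of order between $1$ and $2$ controls it.

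The zero-mean term cannot be dropped. For $t=1$ and $w\to0$, we have $e^{\lambda v}-1-\lambda w\sim\lambda^2w/(1-\lambda)$, which is not $\mathcal O(w^\alpha)$ for any $\alpha>1$.

## 4 Exponential and Subgaussian Concentration

In this section, we state the result obtained by averaging Lemma 3.1 and applying Markov's inequality.

**Theorem 4.1.** *Let $\alpha\in(1,2]$ with $I_\alpha<\infty$, and let $\delta\in(0,1)$. With probability at least $1-\delta$:*

$$\widehat\mu_{n,\lambda^*_\alpha}-\mu\leqslant\frac72\,\|f\|_\infty\left(\frac{2I_\alpha^{\frac1{\alpha-1}}\log\frac1\delta}{3(\alpha-1)^2n}\right)^{1-\frac1\alpha},\quad\text{where}\quad\lambda_\alpha^*=\left(\frac{2\log\frac1\delta}{3(\alpha-1)^2I_\alpha n}\right)^{\frac1\alpha}.$$

Theorem 5.1 of [1] is this statement with $2+\sqrt3\approx3.73$ in place of $7/2$, so it follows in full. The bound on the opposite tail follows by applying the theorem to $-f$. For $\alpha=2$, we get the subgaussian inequality:

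$$\widehat\mu_{n,\lambda_2^*}-\mu\leqslant\frac72\,\|f\|_\infty\sqrt{\frac{2I_2\log\frac1\delta}{3n}}.$$

**Arbitrary Correction Parameter** The proof passes through a bound that needs no moment assumption. For every fixed $\lambda\in(0,1)$, with probability at least $1-\delta$:

$$\widehat\mu_{n,\lambda}-\mu\leqslant\|f\|_\infty\left(B_\lambda+\frac{\log\frac1\delta}{\lambda n}\right),\quad\text{where}\quad B_\lambda=\mathbb E\left[\min\{2\lambda\omega^2,3\omega\}\right]. \tag{2}$$

## 5 Related Works

The usual analysis of a corrected weight bounds its bias, variance, and range, and combines them through Bernstein's inequality. This scheme was used for truncated means [9], for truncated importance weights [10, 11], and for the harmonic correction in [1], which is the work closest to ours. The PAC-Bayesian bound of [8] covers general weight corrections, but keeps bias and variance terms that must still be estimated. A journal extension of [1] has also appeared [2]. We consulted only its abstract, which again describes a bias–variance analysis, and our comparisons refer to [1]. Table 1 summarizes the two proofs.

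| Step | Proof in [1] | This proof |
|---|---|---|
| Bias | Hölder's, power-mean, and Jensen's inequalities, with an auxiliary divergence $J_\alpha$ | not needed |
| Variance | power-mean and Jensen's inequalities | not needed |
| Deviation | Bernstein's inequality (cited) | Lemma 3.1 (two completed squares) and Markov's inequality |
| Dependence on $\alpha$ | carried through both moment bounds | one interpolation at the end |
| Constant | $2+\sqrt3$ | $7/2$ |

Table 1: Ingredients of the two proofs.

The bias bound of [1, Lemma 5.1] relies on the inequality $J_\alpha:=\mathbb E[|\omega-1|^\alpha]\leqslant I_\alpha$. This is true for $\alpha=2$, but has counterexamples for every $\alpha\in(1,2)$, and the bias bound itself can fail (Appendix B). Theorem 4.1 shows that the main theorem of [1] is nevertheless correct.

The strategy of bounding the exponential of a transformed sample by a simple function of the raw sample is Catoni's [3], and it was extended to moments of order $\alpha<2$ in [4]. For importance weights, it underlies the analyses of *implicit exploration* [5, 6] and *logarithmic smoothing* [7], where, as here, the parameter of the exponential moment is tied to the correction parameter. Those analyses concern rewards of one sign and corrections that never increase a weight (see condition (C1) in [7]), so they do not cover Theorem 4.1. The quadratic bound on $e^x$ from which we start is standard in the bandit literature [e.g., 13], and $\omega-1$ is a classical *control variate* [12]. Our contribution is Lemma 3.1, which uses this control variate inside the exponential bound and leaves the estimator unchanged.

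## 6 Discussion and Conclusions

We have derived the concentration theorem for harmonic importance sampling from a single inequality between real numbers. The identity $\mathbb E[\omega]=1$ takes care of the small weights, and the bound $\lambda\omega_\lambda\leqslant1$ takes care of the large ones. As in [1, Theorem 5.1], the parameter $\lambda$ is fixed before the samples are drawn. The data-driven choice of $\lambda$ in [1, Section 6] is a separate question that we have not addressed.

# Appendix

## A Proofs and Derivations

### A.1 Proofs of Section 3

*Proof of Lemma 3.1.* The definition of $v$ gives $0\leqslant\lambda v\leqslant1$ and $w-v=\lambda v(w-1)$. Hence $v$ lies between $w$ and $1$, and in particular $v\leqslant m:=\max\{1,w\}$.

For $|x|\leqslant1$, we have $e^x\leqslant1+x+\frac34x^2$, because $\sum_{k\geqslant2}1/k!=e-2<\frac34$. Taking $x=\lambda vt$, we obtain:

$$
\begin{aligned}
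e^{\lambda vt}-1-\lambda wt&\leqslant\lambda|w-v|+\tfrac34(\lambda v)^2 &&\text{(P.1)}\\
&\leqslant\lambda^2\left(m|w-1|+\tfrac34m^2\right) &&\text{(P.2)}\\
&\leqslant2\lambda^2\left(1-w+w^2\right). &&\text{(P.3)}
\end{aligned}
$$

Line (P.2) uses $|w-v|=\lambda v|w-1|$ and $v\leqslant m$. Line (P.3) holds because each of the two terms in parentheses in (P.2) is at most $1-w+w^2$. For the first, $m|w-1|=m^2-w$ and $m^2\leqslant1+w^2$. For the second:

$$1-w+w^2=\tfrac34+\left(w-\tfrac12\right)^2=\tfrac34w^2+\left(1-\tfrac w2\right)^2.$$

This proves the lemma when the minimum equals $2(\lambda w)^2$. Otherwise $\lambda w>\frac32$, so $w>1$ and $v\leqslant w$. Since $\lambda v\leqslant1$, the right-hand side of (P.1) is then at most:

$$\lambda(w-v)+\lambda v=\lambda w\leqslant3\lambda w+2\lambda^2(1-w),$$

where the last step uses $\lambda^2w\leqslant\lambda w$. $\square$

### A.2 Proofs of Section 4

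*Proof of Equation (2) and Theorem 4.1.* The case $\|f\|_\infty=0$ is trivial, so we rescale to $\|f\|_\infty=1$. Let $\lambda\in(0,1)$. We apply Lemma 3.1 with $w=\omega(y)$ and $t=f(y)$, take expectations, and use Equation (1):

$$\mathbb E\left[e^{\lambda\omega_\lambda f}\right]\leqslant1+\lambda\mu+\lambda B_\lambda\leqslant e^{\lambda(\mu+B_\lambda)}.$$

By independence, $\exp\big(\lambda n(\widehat\mu_{n,\lambda}-\mu-B_\lambda)\big)$ has expectation at most $1$. By Markov's inequality, it exceeds $1/\delta$ with probability at most $\delta$. This is Equation (2).

The minimum of two nonnegative numbers is at most any weighted geometric mean of them. Therefore:

$$B_\lambda\leqslant\mathbb E\left[(2\lambda\omega^2)^{\alpha-1}(3\omega)^{2-\alpha}\right]=2^{\alpha-1}3^{2-\alpha}\lambda^{\alpha-1}I_\alpha\leqslant(4-\alpha)\lambda^{\alpha-1}I_\alpha, \tag{P.4}$$

where the last step is the arithmetic–geometric mean inequality, with $2(\alpha-1)+3(2-\alpha)=4-\alpha$.

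Now let $\lambda=\lambda_\alpha^*$. By the definition of $\lambda^*_\alpha$, the bound to be proved equals $\frac72\lambda^{\alpha-1}I_\alpha$, and $\frac{1}{\lambda n}\log\frac1\delta=\frac32(\alpha-1)^2\lambda^{\alpha-1}I_\alpha$. If $\lambda<1$, Equations (2) and (P.4) give, with probability at least $1-\delta$:

$$\widehat\mu_{n,\lambda}-\mu\leqslant\left(3-(\alpha-1)+\tfrac32(\alpha-1)^2\right)\lambda^{\alpha-1}I_\alpha\leqslant\tfrac72\lambda^{\alpha-1}I_\alpha,$$

because $(\alpha-1)^2\leqslant\alpha-1\leqslant1$. If $\lambda\geqslant1$, then $\omega_\lambda\equiv1$, and $\widehat\mu_{n,\lambda}-\mu\leqslant2\leqslant\frac72\lambda^{\alpha-1}I_\alpha$ holds deterministically. $\square$

## B On the Bias Bound of [1]

This appendix supports the remark in Section 5 and is not used in the proofs.

**The Inequality $J_\alpha\leqslant I_\alpha$** Fix $\alpha\in(1,2)$. Let $\omega=1/\epsilon$ with $Q$-probability $\epsilon\in(0,1)$, and $\omega=0$ otherwise. Then $I_\alpha=\epsilon^{1-\alpha}$, and $(1-\epsilon)^\alpha\geqslant1-\alpha\epsilon$ gives:

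$$J_\alpha=1-\epsilon+\epsilon^{1-\alpha}(1-\epsilon)^\alpha\geqslant I_\alpha+1-\epsilon-\alpha\epsilon^{2-\alpha}.$$

The right-hand side exceeds $I_\alpha$ for small $\epsilon$.

**The Bias Bound** Lemma 5.1 of [1] states that $|\mathbb E[\widehat\mu_{n,\lambda}]-\mu|\leqslant\|f\|_\infty\lambda^{\alpha-1}I_\alpha$ for all $\lambda\in[0,1]$ and $\alpha\in(1,2]$. On a two-point space, take $Q=(\frac9{10},\frac1{10})$, $P=(\frac1{10},\frac9{10})$, $f=(1,-1)$, and $\lambda=\frac9{10}$. Then $\omega_\lambda=(\frac59,\frac{45}{41})$ and $\mu=-\frac45$, so the bias is $\frac12-\frac9{82}+\frac45>1.19$. The stated bound tends to $1$ as $\alpha\to1$, so it fails for $\alpha$ close to $1$.
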